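# A Short Proof of Balance for Objective Functions in Traffic Engineering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Alonso, Abrahamsson, Ahlgren, Andersson and Kreuger on multi-commodity flows: if some routing meets prescribed utilisation levels, then every minimiser of a sufficiently steep piecewise linear cost meets them to within $\epsilon$. Flows are non-negative and avoid links of capacity zero. The proof is one chain of inequalities for a single link, and it needs a smaller slope than the original. The theorem's additional assertion on efficiency is false as printed; we give a counterexample and prove a corrected version.

## 1 Introduction

A network operator wants routes that are *efficient*, in that they consume little bandwidth in total, and *balanced*, in that no link is loaded beyond a chosen level. One way to pursue both aims is to charge one unit per unit of traffic on a link up to its level, and $\lambda>1$ units beyond it. This cost underlies the routing algorithm of Abrahamsson et al. [1].

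Theorem 1 of Alonso et al. [2] makes two assertions about this cost, assuming that the levels can be met and that $\lambda$ is at least an explicit bound depending on $\epsilon$. The first is that a cheapest routing exceeds no level by more than $\epsilon$. We prove this in full, with a weaker condition on $\lambda$. The idea is that a link overloaded by $\epsilon$ would, on its own, cost more than an entire balanced routing. Like the proof in [2], ours takes flows to be non-negative and to vanish on links of capacity zero.

The second assertion is that a cheapest routing is at least as efficient as every routing that meets the levels to within $\epsilon$. This cannot be proved as printed, since it fails on a network with three nodes. We prove it for the routings that meet the levels themselves, and determine exactly when the printed version holds.

The proof in [2] is the only earlier one known to us. Both it and ours compare a minimiser with a feasible point. That comparison is standard for penalty methods [5, Ch. 13], as is its use to bound constraint violations by a multiple of $1/\lambda$; see, for example, [6, Theorem 7] for quadratic penalties. Linear penalties go back to Eremin and Zangwill (see the history in [3]), and slopes that remove the violation altogether can be expressed through Lagrange multipliers [4, Lemma 1]. We claim no novelty for these principles. The simplification lies in applying the comparison directly to the cost of one link, so that the objective never has to be split into efficiency and penalty. No result from these works is used.

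Section 2 sets up the flow problem, and Section 3 gives the definitions of efficiency, balance and cost. Section 4 contains the theorem, its proof and the examples.

## 2 Formulation of the flow problem

We keep the notation of [2]. Let $G=(N,E)$ be a finite directed graph with capacities $k_e\ge 0$ and demands $D(s,t)\ge 0$, at least one demand being positive. Put $d(i,t)=D(i,t)$ for $i\ne t$, and $d(t,t)=-\sum_s D(s,t)$. The variable $y_e^t$ is the traffic on the edge $e$ with destination $t$, and $Y_e=\sum_t y_e^t$ is the load of $e$. The constraints are

$$\sum_{e\text{ leaving }i} y_e^t-\sum_{e\text{ entering }i} y_e^t=d(i,t)\qquad \forall\, i,t\in N, \tag{1}$$

$$Y_e\le k_e\qquad \forall\, e\in E. \tag{2}$$

Throughout, $y_e^t\ge 0$, and $y_e^t=0$ when $k_e=0$. These conventions are implicit in [2], where the proof of Lemma 1 takes utilisations to be non-negative and equates load with capacity times utilisation. Example 2 shows that the theorem of [2] fails without the second convention.

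Let $P_1$ be the set of such $y$ satisfying (1), and $P_{12}$ the set satisfying both (1) and (2). The problem $MCF_1$ is to minimise a given objective function over $P_1$.

## 3 Preliminaries

The *utilisation* of $e$ is $u(y,e)=Y_e/k_e$ if $k_e>0$, and $0$ otherwise. The total load is

$$f(y)=\sum_{e\in E}Y_e=\sum_{e\in E}k_e\,u(y,e).$$

As in [2], $x$ is called *more efficient* than $y$ if $f(x)\le f(y)$.

Fix a partition $\mathcal E=(E_1,\dots,E_m)$ of $E$ and levels $\mathcal L=(\ell_1,\dots,\ell_m)$ with $0<\ell_i<1$. A point $y\in P_1$ is *$(\mathcal L,\mathcal E)$-balanced* if $u(y,e)\le\ell_i$ for all $i$ and all $e\in E_i$. Replacing each $\ell_i$ by $\ell_i+\epsilon$ defines *$(\mathcal L+\epsilon,\mathcal E)$-balanced* points.

For $\lambda>1$, the *link cost function* is

$$C^{\ell,\lambda}(U)=\max\{\,U,\ \ell+\lambda(U-\ell)\,\}. \tag{3}$$

It equals $U$ for $U\le\ell$ and $\lambda U+(1-\lambda)\ell$ for $U\ge\ell$, so it is the function of [2]. The objective function, denoted there by $f^{\mathcal L,\mathcal E,\lambda}$, is

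$$F(y)=\sum_{i=1}^m\sum_{e\in E_i}k_e\,C^{\ell_i,\lambda}(u(y,e)).$$

## 4 The result

Suppose that an $(\mathcal L,\mathcal E)$-balanced point exists. Every such point lies in $P_{12}$, because $\ell_i<1$. Let $v$ and $V$ be the minimum and maximum of $f$ on the non-empty compact set $P_{12}$, and let $\delta$ be the least positive capacity. Some demand is positive, so $0<v\le V$. Hence the hypothesis of [2],

$$\lambda\ge 1+\frac{V^2}{v\delta\epsilon}, \tag{4}$$

implies the hypothesis on $\lambda$ below.

**Theorem 1.** *Suppose that $P_1$ contains an $(\mathcal L,\mathcal E)$-balanced point. Let $\epsilon>0$, and let $\lambda>1$ satisfy $\lambda\ge V/(\delta\epsilon)$. Then every solution $x$ of $MCF_1$ with objective function $F$ is $(\mathcal L+\epsilon,\mathcal E)$-balanced; in fact $u(x,e)<\ell_i+\epsilon$ for all $i$ and all $e\in E_i$. Moreover, $x$ is more efficient than every $(\mathcal L,\mathcal E)$-balanced point of $P_1$.*

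*Proof.* Let $y$ be any $(\mathcal L,\mathcal E)$-balanced point. Then $F(y)=f(y)$, since $C^{\ell,\lambda}(U)=U$ for $U\le\ell$. For $e\in E_i$ with $k_e>0$,

$$\lambda k_e\bigl(u(x,e)-\ell_i\bigr)\;<\;k_e\,C^{\ell_i,\lambda}(u(x,e))\;\le\;F(x)\;\le\;F(y)=f(y)\;\le\;V\;\le\;\lambda k_e\epsilon .$$

The five inequalities use, in order: (3) with $\ell_i>0$; the non-negativity of the terms of $F$; the optimality of $x$; $y\in P_{12}$; and $V\le\lambda\delta\epsilon$ with $\delta\le k_e$. Dividing by $\lambda k_e$ gives $u(x,e)<\ell_i+\epsilon$, which also holds when $k_e=0$, since then $u(x,e)=0$. Finally, $C^{\ell,\lambda}(U)\ge U$ gives $f(x)\le F(x)\le F(y)=f(y)$. ∎

For comparison, the proof in [2] argues by contradiction. It separates a set of overloaded edges from the sum defining $F$, bounds $F(x)-f(x)$ from below, and sets this against the estimate $F(x)\le (V/v)f(x)$. None of these steps is needed above. In particular, we avoid the inequality $v\le f(x)$, which is used in [2] before $x$ is known to lie in $P_{12}$.

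When $m=1$ and $\mathcal L=(\ell)$ we speak of *$\ell$-balanced* points. This case gives Corollary 2 of [2], with the same correction to the assertion on efficiency.

**Corollary 1.** *Let $0<\ell<1$ and $\epsilon>0$, and suppose that $P_1$ contains an $\ell$-balanced point. If $\lambda>1$ and $\lambda\ge V/(\delta\epsilon)$, then every minimiser of $F$ on $P_1$ is $(\ell+\epsilon)$-balanced and more efficient than every $\ell$-balanced point.*

The rest of this section explains the form of the statement; the proof above does not depend on it.

The last sentence of Theorem 1 of [2] asserts that $x$ is more efficient than every $(\mathcal L+\epsilon,\mathcal E)$-balanced point. It is deduced there from a corollary that compares only $(\mathcal L,\mathcal E)$-balanced points, and Example 1 shows that it is false.

In both examples below, the network consists of an edge $(s,t)$ and a *detour*, a directed path of $n\ge2$ edges from $s$ to $t$. The only positive demand is $D(s,t)=1$. The graph is acyclic, so no traffic has a destination other than $t$. A routing is therefore determined by the amount $\theta\in[0,1]$ sent over $(s,t)$, and we denote it by $z_\theta$. We take $m=1$, $\ell=1/2$ and $\epsilon=1/4$, and write $C=C^{\ell,\lambda}$. The condition $\epsilon<1-\ell$ of [2] is satisfied.

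*Example 1.* Let $n=2$ and let all capacities be $1$. Then $f(z_\theta)=2-\theta$, so $v=\delta=1$ and $V=2$, and (4) reads $\lambda\ge17$. The point $z_{1/2}$ is $\ell$-balanced. The function

$$F(z_\theta)=C(\theta)+2\,C(1-\theta)$$

has slope $1-2\lambda$ on $[0,\frac12]$ and slope $\lambda-2$ on $[\frac12,1]$. For every $\lambda>2$, its only minimiser is thus $x=z_{1/2}$. But $z_{3/4}$ is $(\ell+\epsilon)$-balanced, and $f(z_{3/4})=5/4<3/2=f(x)$.

The next proposition extends the assertion on efficiency to further points. It also shows that the printed assertion holds only when $x$ gives up no efficiency at all for the sake of balance.

**Proposition 1.** *Under the hypotheses of Theorem 1, let $x$ minimise $F$ on $P_1$.*

1. *The point $x$ is more efficient than every $z\in P_1$ such that $u(z,e)\le\max\{\ell_i,u(x,e)\}$ for all $i$ and all $e\in E_i$.*
2. *The point $x$ is more efficient than every $(\mathcal L+\epsilon,\mathcal E)$-balanced point if and only if it minimises $f$ on all of $P_1$.*

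*Proof.* 1) The function $C^{\ell,\lambda}(U)-U=(\lambda-1)\max\{0,U-\ell\}$ is non-decreasing and vanishes for $U\le\ell$. Hence $F(z)-f(z)\le F(x)-f(x)$, and so $f(x)-f(z)\le F(x)-F(z)\le0$.

2) Sufficiency is clear. Conversely, suppose that $z\in P_1$ and $f(z)<f(x)$. The bounds on $u(x,e)$ in Theorem 1 are strict, so for small $\tau>0$ the point $(1-\tau)x+\tau z\in P_1$ is $(\mathcal L+\epsilon,\mathcal E)$-balanced. By linearity, its total load is less than $f(x)$. ∎

Finally, the convention on edges of capacity zero cannot be dropped, even under the stronger hypothesis (4).

*Example 2.* Let $n=7$. Give the first edge of the detour capacity $0$, and all other edges capacity $1$. Suppose that points of $P_1$ were allowed to use the edge of capacity $0$, its utilisation still being defined as $0$. Then $z_{1/2}$ would be $\ell$-balanced. Since $P_{12}=\{z_1\}$, we have $v=V=\delta=1$, and $\lambda=5$ satisfies (4). However, $F(z_\theta)=C(\theta)+6\,C(1-\theta)$ has slope $-29$ on $[0,\frac12]$ and slope $-1$ on $[\frac12,1]$. Its only minimiser would be $z_1$, which gives $(s,t)$ the utilisation $1>\ell+\epsilon$.
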